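\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate Singular Value Decomposition at the Cost of Its\\
Matrix-Vector Products, with a Constant Number of Stored Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Musco and Musco showed that randomized Block Krylov Iteration gives a nearly optimal rank $k$
approximation and nearly optimal principal components of an $n\times d$ matrix $A$ after
$q=\tilde O(1/\sqrt\eps)$ iterations. Its $O(kq)$ matrix-vector products are now known to be
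necessary. Its runtime, however, is $O(\nnz(A)kq)$ only if orthogonalization is ignored, and on
sparse matrices orthogonalization dominates. The best later methods still spend
$\tilde O(nk^2/\sqrt\eps)$ operations on it and keep $k$ vectors of length $n$ in memory.

We remove both costs. Our algorithm meets the same guarantees with $O(kq)$ products and
$O(\nnz(A)kq)+\tilde O(k^3q^3)$ operations in total. It stores a \emph{constant} number of long
vectors and $O(k^2q^2)$ other numbers, all with logarithmically many bits. (The logarithms
depend on $\sigma_1/\sigma_{k+1}$.) It also gives a stronger guarantee: up to an inverse
polynomial perturbation of the output, \emph{every} singular value of the residual is within a
factor $1+\eps$ of optimal.

The main idea is to deflate large singular directions without storing them. A feedback loop
observes and corrects the Krylov recurrence through a sparse sketch, and each run of the loop
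provides the data for building a better one.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and left singular
vectors $u_1,\dots,u_n$. Write $U_k=[u_1,\dots,u_k]$. Then $A_k=U_kU_k^TA$ is a best rank $k$
approximation to $A$, and the columns of $U_k$ are its top principal components. An approximate
partial singular value decomposition (SVD) replaces $U_k$ by a matrix $Z=[z_1,\dots,z_k]$ with
orthonormal columns that is cheaper to find. Three measures of accuracy have become standard:
\begin{align}
&\text{Frobenius norm:} && \norm{A-ZZ^TA}_F\le(1+\eps)\norm{A-A_k}_F,\label{frob}\\
&\text{Spectral norm:} && \norm{A-ZZ^TA}_2\le(1+\eps)\norm{A-A_k}_2,\label{spec}\\
&\text{Per vector:} && |\sigma_i^2-z_i^TAA^Tz_i|\le\eps\sigma_{k+1}^2\quad\text{for all }i\le k.\label{vec}
\end{align}
The main theorem of Musco and Musco \cite{MM15} says that Block Krylov Iteration achieves all
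three in $q=O(\log d/\sqrt\eps)$ iterations, whatever the gaps between singular values.
If $A$ has $\nnz(A)$ nonzero entries, the full runtime is
\begin{equation}\label{old}
O\big(\nnz(A)\,kq+nk^2q^2+k^3q^3\big).
\end{equation}
The middle term pays for an orthonormal basis of the Krylov subspace. It is usually described as
lower order, but it exceeds the first term whenever the average row of $A$ has fewer than $kq$
nonzeros. For the same matrices, the basis takes more memory than the input. We ask whether a
partial SVD can be computed in just the time, and just the working memory, needed to carry out
its matrix-vector products.

\subsection{Prior Work}

The number of products is well understood. Simultaneous Iteration uses $\tilde O(k/\eps)$ of
them \cite{RST09,HMT11,MM15}. Simchowitz, El Alaoui and Recht \cite{SER18} proved that PCA
requires $\Omega(k\log n/\sqrt\eps)$ once $n$ is a large enough polynomial in $k/\eps$, which
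matches \cite{MM15}. For low-rank approximation in individual norms, see
\cite{BCW22,BN23,ZWZ26}. Smaller blocks also achieve $\tilde O(k/\sqrt\eps)$ products
\cite{MMM24,CEMMR25}, again by forming an orthonormal Krylov basis.

Less is known about the remaining work. The LazySVD algorithm of Allen-Zhu and Li \cite{AL16}
finds one vector at a time and projects out the earlier ones at every step. It takes
$\tilde O(\nnz(A)k/\sqrt\eps+nk^2/\sqrt\eps)$ time, and achieves \eqref{vec} with $\sigma_i^2$
in place of $\sigma_{k+1}^2$. Kacham and Woodruff \cite{KW24} showed that a variant gives
near-optimal low-rank approximations with a word length logarithmic in $n$, $1/\eps$ and
$\sigma_1/\sigma_{k+1}$. These two results are the closest to ours. Both algorithms store all
$k$ vectors and orthogonalize against them.

Several techniques avoid orthogonalization in other settings. The Lanczos method needs no
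reorthogonalization to match \emph{uniform} polynomial approximations of a matrix function
\cite{MMS18}, but the polynomials behind the $1/\sqrt\eps$ rate are exponentially large on the
top of the spectrum. Sketched Rayleigh--Ritz \cite{NT24} accepts a non-orthogonal basis, provided
that one with reasonable conditioning is available. Sparse linear system solvers combine a sparse
starting block with block Hankel structure \cite{EGGSV06,PV21}, using either exact arithmetic or
a word length that grows linearly with the number of iterations.

\section{Our Results}

\subsection{Faster Algorithm}

We give an algorithm, Feedback Krylov Iteration (Algorithm \ref{main-alg}), that deletes the
middle term of \eqref{old} and never holds more than a constant number of long vectors.
Throughout, $M=AA^T$ and $\lambda_i=\sigma_i^2$. The only access to $A$ is through
Algorithm \ref{run}. This is the three-term recurrence for the Chebyshev polynomials $\phi_t$,
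with a correction in the span of a quickly applicable random matrix $\Pi\in\R^{n\times b}$,
where $b=O(k)$. All other work involves matrices of dimension $O(kq)$. The parameters $T_0$,
$L$ and $\delta$ are set in Section \ref{params}.

\begin{algorithm}[ht]
\caption{\textsc{Stabilized Recurrence}}\label{run}
\textbf{input}: a model $(\theta,\hat F,\hat G_1,\dots,\hat G_T)$ and a drive
$v_0,\dots,v_J\in\R^b$. Terms with negative index are zero.
\begin{algorithmic}[1]
\FOR{$t=0,\dots,J$}
\STATE $\bar x_t:=2Mx_{t-1}/\theta-x_{t-2}$
\STATE $c_t:=v_t-\hat F\big(\Pi^T\bar x_t-\sum_{s=1}^T\hat G_sc_{t-s}\big)$
\STATE $x_t:=\bar x_t+\Pi c_t$. Record $c_t$ and $\Pi^Tx_t$, and discard $\bar x_t$ and $x_{t-2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Feedback Krylov Iteration}}\label{main-alg}
\textbf{input}: $A$, rank $k$, error $\eps\in(0,1)$, and $\kappa$ with
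$1/\kappa\le\sigma_{k+1}\le\sigma_1\le1$\\
\textbf{output}: $\tilde Z\in\R^{n\times k}$, one column at a time
\begin{algorithmic}[1]
\STATE Draw $\Pi$ as in Lemma \ref{sketch}. Set $q:=2L/\sqrt\eps$, $T:=T_0$,
$\theta:=\kappa^{-2}$, $\hat F:=0$.
\STATE Set $N:=202T$ and $g:=\cosh(L/(20T))$. Run Algorithm \ref{run} with $J=2N+1$ on each of
the $b$ drives in which $v_0$ is a standard basis vector and $v_t=0$ for $t>0$.
\STATE From the records, compute the matrices $\Gamma$, $\hat M$, $\hat\Pi$ of Section \ref{gram-sec}.
\STATE Set $\hat\lambda:=\lambda_{k+1}(\hat M)$ and $\gamma:=(g-1)\hat\lambda/(4k+4)$. Choose
$\theta'\in[\hat\lambda/g^3,\hat\lambda/g^2]$. Choose $\tau'\in[g^3\hat\lambda,g^4\hat\lambda]$
at distance at least $\gamma$ from every eigenvalue of $\hat M$.
\STATE Let $\hat P$ project onto the eigenvectors of $\hat M$ with eigenvalue above $\tau'$, and
let $m:=\rank\hat P$. Set $\hat V_t:=\phi_t(\hat M/\theta')(I-\hat P)\hat\Pi$ for $0\le t\le 2T$.
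\STATE If $2T<q$, set $\theta:=\theta'$, $\hat F:=(\hat\Pi^T\hat P\hat\Pi)^+$ and
$\hat G_t:=\hat\Pi^T\hat V_t$ for $1\le t\le 2T$, double $T$, and go to step 2.
\STATE Let $\hat Z_1$ hold the top $m$ eigenvectors of $\hat M$, and $\hat Z_2$ the top $k-m$
left singular vectors of $\hat V_{2T}$.
\STATE For each column $\hat z$ of $[\hat Z_1,\hat Z_2]$, split $\Gamma^{-1/2}\hat z$ into blocks
$v_0,\dots,v_N\in\R^b$, run Algorithm \ref{run} on this drive, and output $x_N$.
\end{algorithmic}
\end{algorithm}

\subsection{Stronger Guarantees}

Guarantee \eqref{spec} concerns the largest singular value of the residual, and \eqref{frob}
concerns a sum of squares. We bound each singular value separately:
\begin{align}
&\text{Full residual spectrum:} && \sigma_i(A-ZZ^TA)\le(1+\eps)\,\sigma_{k+i}(A)
\quad\text{for all }i\ge1.\label{all}
\end{align}
By Weyl's inequality the left side is always at least $\sigma_{k+i}(A)$. Guarantee \eqref{all}
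gives $(1+\eps)$ error in every unitarily invariant norm at once. In particular it contains
\eqref{frob}, \eqref{spec} and the Schatten norm guarantees of \cite{AL16,KW24}.

\subsection{Main Result}

We assume that $A$ has no zero rows or columns, so $n,d\le\nnz(A)$. The input is read-only, the
output is write-only, and neither counts as working memory. An \emph{operation} is an arithmetic
operation on fixed-point numbers of $O(L)$ bits, and $\tilde O$ hides factors polynomial in $L$.

\begin{theorem}[Main Theorem]\label{main}
Let $1/\kappa\le\sigma_{k+1}\le\sigma_1\le1$, let $L=\Theta(\log(nd\kappa/\eps))$ be as in
Section \ref{params}, and let $q=2L/\sqrt\eps$. Algorithm \ref{main-alg} computes with
$O(L)$-bit numbers and uses
\begin{itemize}
\item $O(kq)$ products of $A$ or $A^T$ with a vector,
\item $O(\nnz(A)\,kq)+\tilde O(k^3q^3)$ operations in total, and
\item $O(n+d+k^2q^2)$ numbers of working memory.
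\end{itemize}
With probability at least $99/100$, its output $\tilde Z$ satisfies \eqref{frob}, \eqref{spec}
and \eqref{vec}. Moreover $\norm{\tilde Z-Z}_2\le(\eps/(nd\kappa))^{10}$ for a matrix $Z$ with
orthonormal columns that satisfies \eqref{vec} and \eqref{all}.
\end{theorem}

Theorem \ref{runtime} proves the resource bounds and Theorem \ref{accuracy} proves the error
bounds. Section \ref{decay} gives a faster rate for matrices with a singular value gap.

\subsection{Comparison to Known Bounds}

The table takes $d\le n$ and omits logarithmic factors. Every method in it also spends
$\tilde O(\nnz(A)k/\sqrt\eps)$ operations on products.
\begin{center}
\begin{tabular}{llll}
\hline
 & Other operations & Working memory & Arithmetic\\ \hline
Block Krylov \cite{MM15} & $nk^2/\eps+k^3/\eps^{3/2}$ & $nk/\sqrt\eps$ & exact\\
LazySVD \cite{AL16} & $nk^2/\sqrt\eps$ & $nk$ & exact\\
Stable LazySVD \cite{KW24} & $n\poly(k)$ & $nk$ & $O(L)$ bits\\
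Theorem \ref{main} & $k^3/\eps^{3/2}$ & $n+k^2/\eps$ & $O(L)$ bits\\ \hline
\end{tabular}
\end{center}
When $kq\le\sqrt n/\poly(L)$, our total time is $O(\nnz(A)kq)$ and our memory is $O(n+d)$, with
no terms excluded. If also $\nnz(A)=O(n)$, we gain a factor of $k$ over LazySVD in both time and
memory, up to logarithms. For fixed $\eps$, the time is then within a factor $O(L)$ of the size
of the output. Fast matrix multiplication can lower the exponent of $k$ in the cost of block
orthogonalization, but it does not reduce the memory. We do not use it.

We do not reduce the number of products, which \cite{SER18} rules out in general. Our $q$ has the
same order as in \cite{MM15} when $n$, $\kappa$ and $1/\eps$ are polynomial in $d$. Otherwise it
carries a larger logarithm, as do the bounds of \cite{AL16,KW24}. In exact arithmetic the
dependence on $\kappa$ can be dropped (Proposition \ref{exact}). If no lower bound on
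$\sigma_{k+1}$ is known, one can pick any $\kappa$ and apply the theorem to a rescaling of
$[A,\ \kappa^{-1}I]$. This adds $\kappa^{-2}$ to every eigenvalue of $M$ and leaves the
eigenvectors unchanged. Finally, our constants are large, and we make no claim about practical
performance.

\section{Background and Intuition}

\subsection{Avoiding Orthogonalization in Exact Arithmetic}

If numbers of unlimited length are free, the block Hankel technique of \cite{EGGSV06,PV21}
already removes the middle term of \eqref{old}.

\begin{proposition}\label{exact}
In exact arithmetic, charging $O(r^3)$ for an $r\times r$ eigendecomposition, one can achieve
\eqref{frob}--\eqref{vec} with probability $99/100$ in time $O(\nnz(A)kq+k^3q^3)$ and memory
$O(n+d+k^2q^2)$, where $q=O(\log(n/\eps)/\sqrt\eps)$.
\end{proposition}
\begin{proof}
We use the main theorem of \cite{MM15} in the form given in \cite[Appendix F]{MMM24}. If the
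span of $\Pi$ contains an orthonormal $S\in\R^{n\times k}$ with
$\norm{(U_k^TS)^{-1}}_2^2\le\Lambda$, then for $q=O(\log(n\Lambda/\eps)/\sqrt\eps)$ the top $k$
Ritz vectors of $M$ in the span of $K=[\Pi,M\Pi,\dots,M^q\Pi]$ satisfy
\eqref{frob}--\eqref{vec}. For $\Pi$ as in Lemma \ref{sketch}, factor $\Pi(U_k^T\Pi)^+=SR$ with
$S$ orthonormal. Then $(U_k^TS)^{-1}=R$ has norm at most $8\norm\Pi_2=n^{O(1)}$.

The blocks of $K^TK$ and $K^TMK$ are the matrices $\Pi^TM^t\Pi$ with $t\le2q+1$, which can be
computed one column at a time. From them we get, in time $O(k^3q^3)$, coefficients $a_t$ that
express each Ritz vector as $\sum_tM^t\Pi a_t$. Horner's rule evaluates each such sum with $q$
products by $M$.
\end{proof}

This method hides its cost in the word length. Suppose $\lambda_1\ge2\lambda_{k+1}$. A degree
$q$ Chebyshev filter that is bounded on the tail of the spectrum has size $e^{\Omega(q)}$ at
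$\lambda_1$, and it amplifies rounding errors along $u_1$ by that factor. Carrying $\Omega(q)$
bits to compensate brings the bit cost back to $\nnz(A)k/\eps$, so the acceleration is lost.
Orthogonalization prevents this growth, and we need a cheaper way to do so.

\subsection{Deflation by Feedback}

Let $P$ project onto the rapidly growing eigenvectors, of which there are at most $k$. We would
like to cancel $P\bar x_t$ at every step, but applying $P$ costs $nk$. What we can afford is to
observe $\Pi^T\bar x_t$ and to add a vector $\Pi c_t$.

Since $\Pi^T$ is injective on the range of $P$, some choice of $c_t$ does cancel $P\bar x_t$.
However, $\Pi c_t$ lies almost entirely in the tail of the spectrum, and its echo would swamp all
later observations. The point is that this echo is predictable. After $s$ steps it equals
$G_sc_t$, where $G_s$ is a $b\times b$ matrix that depends only on $M$, $\Pi$, $P$ and the scaling $\theta$.
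Algorithm \ref{run} subtracts the predicted echoes, reads off the growing component from what
remains, and cancels it. In the language of control theory, this combines deadbeat control with
an internal model \cite{GM82}.

\subsection{Learning the Model}

Computing the matrices $G_s$ seems to require the very deflation they are meant to provide. We
break this circle by doubling. A model with $T$ terms limits growth to a factor $e^{2L/T}$ per
step, \emph{even after time $T$}. It therefore supports a run several hundred times longer than
$T$ at $O(L)$ bits. That run contains enough information to sharpen our estimate of
$\lambda_{k+1}$, enlarge $P$, and compute a model with $2T$ terms. The new model is computed
afresh from the run, so errors do not accumulate between phases. The lengths of the runs form a
geometric series, so the number of products grows by only a constant factor.

Alternating between closed-loop measurement and controller design is a known strategy in
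adaptive control \cite{LAKM93}. Our way of recovering inner products from the records is a
discrete form of the Blagoveshchenskii identity from inverse problems for the wave equation
\cite{Bel07}; see \cite{DMTZ16} for its use in building reduced models.

\section{Preliminaries}

\subsection{Parameters and Notation}\label{params}

Round $\kappa$ up to a power of two. Let $T_0$ be a sufficiently large integer constant, and set
\[
\Delta=T_0\,nd\kappa^2/\eps,\qquad L=T_0\ln\Delta,\qquad\delta=e^{-L}=\Delta^{-T_0}.
\]
Unmarked norms are Euclidean or spectral. We write $x\lesssim y$ if $x\le\Delta^{O(1)}y$, where
the exponent is an absolute constant \emph{that does not depend on $T_0$}. Thus
$n,k,q,\kappa,1/\eps\lesssim1$, and for large $T_0$ any fixed positive power of $\delta$ beats
the hidden factors. For matrices or scalars, $X\approx Y$ means $\norm{X-Y}\lesssim\delta^{10}$.
An error is \emph{negligible} if, for any prescribed constant $c$, it can be made smaller than
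$\delta^c$ by increasing the constant in the word length $O(L)$.

\subsection{Linear Algebra Tools}\label{tools}

Besides the min-max principle and Weyl's inequalities, we use the following standard facts.
\begin{enumerate}
\item[(a)] If $\norm{X^TX-I}\le\xi<1$, the polar factor $X(X^TX)^{-1/2}$ has orthonormal columns,
has the same span as $X$, and is within $\xi$ of $X$.
\item[(b)] If $\rank X=\rank Y$, then $\norm{X^+-Y^+}\le3\norm{X^+}\norm{Y^+}\norm{X-Y}$ \cite{Wed73}.
\item[(c)] If $X,Y\succeq\mu I$ with $\mu>0$, then
$\norm{X^{-1/2}-Y^{-1/2}}\le\mu^{-3/2}\norm{X-Y}$.
\item[(d)] The symmetric eigendecomposition and the SVD have backward stable algorithms
\cite[Chapter 8]{GVL}. For a matrix of dimension $r\lesssim1$ and norm $e^{O(L)}$, they take
$\tilde O(r^3)$ operations. The computed factors are negligibly far from the exact factors of a
matrix that is negligibly far from the input.
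\end{enumerate}

\subsection{A Fast Random Starting Block}

The next lemma combines known subspace embeddings. Its proof is in Appendix \ref{app}.

\begin{lemma}[Starting Block]\label{sketch}
There is a random integer matrix $\Pi\in\R^{n\times b}$, with $b=O(k)$ and
$\norm\Pi\le n^{O(1)}$, that can be sampled, stored, and applied to a vector from either side at
cost $O(n+k^2\log(2k))$. With probability at least $99/100$, $\norm{\Pi^Tx}\ge\norm x/8$ for all
$x$ in the span of $U_{k+1}$.
\end{lemma}

We condition on this event from now on; nothing else is random. Let $\pi_j=\Pi^Tu_j$, and let
$\beta_1,\dots,\beta_{k+1}$ be the columns of $(U_{k+1}^T\Pi)^+$. Then $\norm{\beta_i}\le8$, and
for $i,j\le k+1$ the product $\pi_j^T\beta_i$ is $1$ if $i=j$ and $0$ otherwise.

\subsection{Chebyshev Polynomials}

The Chebyshev polynomials of the second kind are given by $\phi_{-1}=0$, $\phi_0=1$ and
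$\phi_t(x)=2x\phi_{t-1}(x)-\phi_{t-2}(x)$. Appendix \ref{app} verifies the properties we need.

\begin{lemma}[Chebyshev Polynomials]\label{cheb}\mbox{}
\begin{enumerate}
\item For $a\ge0$, $e^{ta}\le\phi_t(\cosh a)\le(t+1)e^{ta}$. If $y\ge1$ and $|x|\le y$, then
$|\phi_t(x)|\le\phi_t(y)$.
\item If $p(x)=\sum_ta_t\phi_t(x/\theta)$ with $a_t\in\R^b$, then
$\norm{a_t}\le\max_{|x|\le\theta}\norm{p(x)}$.
\item If $x_t=2Hx_{t-1}-x_{t-2}+f_t$ for $t\ge0$ and $x_{-1}=x_{-2}=0$, then
$x_t=\sum_{s=0}^t\phi_s(H)f_{t-s}$.
\end{enumerate}
\end{lemma}

\section{Implementation and Runtimes}

We call one pass through steps 2--6 of Algorithm \ref{main-alg} a \emph{phase}. This section
shows that a phase can be carried out accurately if it starts with a valid model.
Section \ref{errors} shows that it then produces a valid model for the next phase.

\subsection{The Stabilized Recurrence}

\begin{definition}[Valid Model]\label{model}
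Let $T_0\le T\le2q$ and $\eta=L/T$. A model $(\theta,\hat F,\hat G_1,\dots,\hat G_T)$ of length
$T$ is \emph{valid} if there is a $\tau$ with
\[
\theta\le\lambda_{k+1}\le\tau\le\theta\cosh\eta
\]
such that $\norm{\hat F-F}\le\delta$ and $\norm{\hat G_s-G_s}\le\delta$ for $1\le s\le T$. Here
\[
H=M/\theta,\qquad F=(\Pi^TP\Pi)^+,\qquad G_s=\Pi^T\phi_s(H)P^\perp\Pi,
\]
$P$ projects onto the eigenvectors of $M$ with eigenvalue above $\tau$, and $P^\perp=I-P$.
\end{definition}

The initial model is valid with $\tau=1$, because $\cosh(L/T_0)\ge\Delta/2\ge\kappa^2$ and
$P=0$. Its matrices $\hat G_s$ have no effect since $\hat F=0$. We do not compute them, and in
the analysis we take them equal to $G_s$.

In any valid model $\sqrt\eps/4\le\eta\le\ln\Delta$, so $\norm H\le1/\theta\le\Delta^2$. Also
$P=U_jU_j^T$ for some $j\le k$, and $B=U_j^T\Pi$ has full row rank with singular values at least
$1/8$. Thus $B(B^TB)^+B^T=I$. With Lemma \ref{cheb}, this gives
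\begin{equation}\label{basic}
P\Pi F\Pi^TP=P,\qquad\norm F\le64,\qquad\norm{\phi_s(H)P^\perp}\le(s+1)e^{\eta s},\qquad
\norm{\hat G_s}\lesssim1/\delta.
\end{equation}
For a finite sequence $x=(x_0,\dots,x_J)$, let $\norm x_*=\max_te^{-2\eta t}\norm{x_t}$.

\begin{lemma}[Stability]\label{stable}
Run Algorithm \ref{run} in exact arithmetic with a valid model, but with line 4 perturbed to
$x_t=\bar x_t+\Pi c_t+e_t$ for arbitrary vectors $e_t$. Then
\[
\norm x_*+\norm c_*\lesssim\norm v_*+\norm e_*.
\]
Consequently, if $J=O(T)$ and the drive has norm $e^{O(L)}$, an $O(L)$-bit execution of
Algorithm \ref{run} computes every $x_t$ and $c_t$ with negligible error.
\end{lemma}
\begin{proof}
By Lemma \ref{cheb},
\begin{equation}\label{tail}
P^\perp x_t=\sum_{s\ge0}\phi_s(H)P^\perp(\Pi c_{t-s}+e_{t-s}),
\end{equation}
and $P^\perp\bar x_t$ is the same sum restricted to $s\ge1$. Set $\hat G_s=0$ for $s>T$. Line 3
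then reads
\begin{equation}\label{control}
c_t=v_t-\hat F(\Pi^TP\bar x_t+r_t),\qquad
r_t=\sum_{s\ge1}(G_s-\hat G_s)c_{t-s}+\sum_{s\ge1}\Pi^T\phi_s(H)P^\perp e_{t-s}.
\end{equation}
By \eqref{basic} and $e^{-\eta T}=\delta$,
\[
\sum_{s\ge1}e^{-2\eta s}\norm{G_s-\hat G_s}\le T\delta+\norm\Pi^2\sum_{s>T}(s+1)e^{-\eta s}
\lesssim\delta,\qquad
\sum_{s\ge0}e^{-2\eta s}\norm{\phi_s(H)P^\perp}\lesssim1.
\]
Hence $\norm r_*\lesssim\delta\norm c_*+\norm e_*$. Now substitute \eqref{control} into
$Px_t=P\bar x_t+P\Pi c_t+Pe_t$. Since $P=P\Pi F\Pi^TP$, the leading terms cancel:
\[
Px_t=P\Pi(F-\hat F)\Pi^TP\bar x_t+P\Pi(v_t-\hat Fr_t)+Pe_t.
\]
Because $P$ commutes with $H$, line 2 gives $\norm{P\bar x}_*\lesssim\norm{Px}_*$. Writing
$w=\norm v_*+\norm e_*$, we conclude that
\[
\norm{Px}_*\lesssim\delta\norm{Px}_*+\delta\norm c_*+w,\qquad
\norm c_*\lesssim\norm{Px}_*+\delta\norm c_*+w.
\]
Inserting the first bound into the second and adding gives
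$\norm{Px}_*+\norm c_*\lesssim\delta(\norm{Px}_*+\norm c_*)+w$. For large $T_0$ the first term
on the right can be absorbed, so $\norm{Px}_*+\norm c_*\lesssim w$. Then \eqref{tail} gives
$\norm{P^\perp x}_*\lesssim w$.

For the second claim, note that $e^{2\eta J}=e^{O(L)}$, so all quantities in the exact,
unperturbed run have size $e^{O(L)}$. In a rounded run, define $\bar x_t$ by applying line 2
exactly to the computed $x_{t-1}$ and $x_{t-2}$. All rounding errors in step $t$, including those
from rounding the entries of $A$, then amount to a perturbation of $v_t$ and a vector $e_t$. Both
are negligible as long as the earlier iterates have size $e^{O(L)}$. By linearity and the first
claim, the two runs differ negligibly through step $t$. Induction on $t$ finishes the proof.
\end{proof}

\subsection{Inner Products Without Long Vectors}\label{gram-sec}

Fix a valid model. Let the columns of $X_t\in\R^{n\times b}$ and $C_t\in\R^{b\times b}$ be the
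\emph{exact} values of $x_t$ and $c_t$ in the $b$ runs of step 2, and let $Y_t=\Pi^TX_t$. Define
\[
K=[X_N,X_{N-1},\dots,X_0],\qquad\Gamma=K^TK+\delta^{22}I,\qquad Q=K\Gamma^{-1/2}.
\]
Algorithm \ref{run} is linear and invariant under shifts in time. So on any drive
$v=(v_0,\dots,v_N)$, it ends with $x_N=Kv$. In particular step 8 outputs $Q\hat z$. The matrix
$Q$ has $\norm Q\le1$ and serves as our orthonormal Krylov basis. Neither $K$ nor $Q$ is stored.

\begin{lemma}[Reduced Matrices]\label{gram}
From the records of step 2, $\tilde O(k^3T^3)$ operations suffice to compute $\Gamma^{-1/2}$,
a matrix $\hat\Pi$, and the eigendecomposition of a symmetric matrix $\hat M$, all with negligible
error, where
\begin{equation}\label{reduced}
\norm{\hat M-Q^TMQ}\le\delta^{10},\qquad\norm{\hat\Pi-Q^T\Pi}\le\delta^{10}.
\end{equation}
\end{lemma}
\begin{proof}
Let $W_{s,t}=X_s^TX_t$, taking all terms with a negative index to be zero. We have
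$2HX_t=X_{t+1}+X_{t-1}-\Pi C_{t+1}$. Since $H$ is symmetric, we can apply this on either side of
$X_s^THX_t$:
\begin{equation}\label{wave}
2X_s^THX_t=W_{s,t+1}+W_{s,t-1}-Y_s^TC_{t+1}=W_{s+1,t}+W_{s-1,t}-C_{s+1}^TY_t.
\end{equation}
The differences $D_{s,t}=W_{s,t}-W_{s-1,t-1}$ therefore satisfy
\[
D_{s+1,t}=D_{s,t+1}+\big(C_{s+1}^TY_t-Y_s^TC_{t+1}\big),\qquad D_{-1,t}=0.
\]
This determines all $W_{s,t}$ with $s+t\le2N+1$ from the records, in $O(N^2b^3)$ operations.
Each $W_{s,t}$ is a sum of $O(N^2)$ of the bracketed terms. By Lemma \ref{stable}, the records
have size $e^{O(L)}$ and negligible error, so $W_{s,t}$ has negligible error too.

This gives $\Gamma$. The first equality in \eqref{wave} gives $K^TMK$, and the blocks of
$K^T\Pi$ are the $Y_t^T$. Since $\Gamma\succeq\delta^{22}I$, facts (c) and (d) give
$\Gamma^{-1/2}$, and hence $Q^TMQ$ and $Q^T\Pi$, with negligible error. Apply (d) to the computed
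$Q^TMQ$, and let $\hat M$ be the nearby matrix whose exact factors are approximated.
\end{proof}

\subsection{Total Cost}

\begin{theorem}[Runtime and Memory]\label{runtime}
Algorithm \ref{main-alg} uses $O(kq)$ products with $A$ and $A^T$,
$O(\nnz(A)kq)+\tilde O(k^3q^3)$ operations, and $O(n+d+k^2q^2)$ numbers of working memory.
\end{theorem}
\begin{proof}
The values of $T$ double and stay below $q$, so they sum to $O(q)$. Steps 2 and 8 therefore
execute the loop of Algorithm \ref{run} a total of $O(kq)$ times. One execution applies $A^T$
and $A$ once, applies $\Pi$ or $\Pi^T$ three times, and spends $O(n+b^2T)$ further operations.
Since $\log(2k)=O(q)$, these steps cost $O(\nnz(A)kq+k^3q^2)$.

The other steps of a phase cost $\tilde O(k^3T^3)$, by Lemma \ref{gram} and because each of the
$O(T)$ matrices $\hat V_t$ takes $O(k^3T^2)$ operations to form from the eigendecomposition of
$\hat M$. We store $\Pi$, a constant number of vectors in $\R^n$ and $\R^d$, and small matrices
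with $O(k^2q^2)$ entries in all. If the event of Lemma \ref{sketch} fails and some step overflows
or is undefined, we halt.
\end{proof}

The runs within step 2, and within step 8, do not depend on each other. Performing $s\le k$ of them
together takes $O(kq/s)$ passes over $A$ and $O(s(n+d)+k^2q^2)$ memory. For $s=k$ this recovers
the $O(q)$ block iterations of \cite{MM15}. Also, $\Pi$ and the $O(k^2q)$ numbers in the last
model and the final drives form an implicit SVD: any combination of the output columns can be
regenerated by a single run, with $O(q)$ products.

\section{Error Bounds}\label{errors}

Fix a phase that starts with a valid model of length $T$. Recall that $\eta=L/T$,
$g=\cosh(\eta/20)$ and $N=202T$. Both $g$ and $1/(g-1)$ are $\lesssim1$.

\subsection{Main Approximation Lemma}

The columns of $K$ span the block Krylov subspace, but they may be nearly dependent, and the
regularization in $\Gamma$ discards vectors that need huge coefficients. We first identify a
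class of vectors that survives. For a polynomial $p$ with coefficients in $\R^b$, define
\[
y(p)=\sum_{j=1}^n\big(\pi_j^Tp(\lambda_j)\big)\,u_j .
\]

\begin{lemma}[Bounded Coefficients]\label{reach}
If $\deg p\le N$, $\norm{y(p)}\le\mu$, and $\norm{p(x)}\le\mu$ for all $|x|\le\theta$, then
$\norm{(I-QQ^T)y(p)}\lesssim\delta^{10}\mu$.
\end{lemma}
\begin{proof}
Expand $p(x)=\sum_{s=0}^Nc_{N-s}\phi_s(x/\theta)$. By Lemma \ref{cheb}, $\norm{c_t}\le\mu$, and
the sequence $x_t=2Hx_{t-1}-x_{t-2}+\Pi c_t$ ends at $x_N=y(p)$. We claim that
$\norm{x_t}\lesssim\mu$ for all $t\le N$.

Fix $j$, and put $h=\lambda_j/\theta$ and $\xi_t=u_j^Tx_t$. If $h\le1$, Lemma \ref{cheb} gives
$|\xi_t|\le(N+1)^2\norm\Pi\mu$. If $h>1$, we use the fact that both ends of the sequence are
bounded. We have $\xi_{-1}=0$, $|\xi_N|\le\mu$, and
\[
-\xi_{t-1}+2h\xi_t-\xi_{t+1}=-\pi_j^Tc_{t+1}\qquad(0\le t<N).
\]
This is a symmetric tridiagonal system for $\xi_0,\dots,\xi_{N-1}$ whose right side has norm
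$\lesssim\mu$. Its smallest eigenvalue is $2h-2\cos(\pi/(N+1))\ge4/(N+1)^2$. So again
$|\xi_t|\lesssim\mu$, which proves the claim.

Now set $\bar x_t=x_t-\Pi c_t$ and
$v_t=c_t+\hat F(\Pi^T\bar x_t-\sum_{s=1}^T\hat G_sc_{t-s})$. On this drive, Algorithm \ref{run}
reproduces exactly these $c_t$ and $x_t$. Hence $y(p)=Kv$, and $\norm v\lesssim\mu/\delta$ by
\eqref{basic}. Finally $(I-QQ^T)K=\delta^{22}K\Gamma^{-1}$. This matrix has norm at most
$\delta^{11}$, because $\sigma/(\sigma^2+\delta^{22})\le\delta^{-11}$ for all $\sigma\ge0$.
\end{proof}

\begin{lemma}[Main Approximation Lemma]\label{approx}
Let $m\ge0$ be such that $\lambda_i\ge g\lambda_{k+1}$ for all $i\le m$. Then:
\begin{enumerate}
\item $QQ^TU_m\approx U_m$.
\item If $f$ is a scalar polynomial of degree at most $2T$ with $|f|\le\mu$ on
$[-\lambda_{m+1},\lambda_{m+1}]$, then
\[
\norm{(I-QQ^T)f(M)(I-U_mU_m^T)\Pi}\lesssim\delta^{10}\mu.
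\]
\item $\lambda_{k+1}/g^2\le\lambda_{k+1}(\hat M)\le g\lambda_{k+1}$.
\end{enumerate}
\end{lemma}

Property 1 says that $Q$ captures the eigenvectors we are about to deflate. Property 2 says that
it also captures the Krylov vectors of the deflated matrix, which determine the next model.
Property 3 locates the next threshold. The use of the dual vectors $\beta_i$ to isolate single
eigenvectors goes back to the classical analysis of block Lanczos \cite{Saad80}.

\begin{proof}
Note that $m\le k$ and $\norm{I-QQ^T}\le1$. By Lemma \ref{cheb},
$\phi_{200T}(g)\ge e^{10\eta T}=\delta^{-10}$. For $i\le m$, let
\[
\psi_i(x)=\frac{\phi_{200T}(x/\lambda_{k+1})}{\phi_{200T}(\lambda_i/\lambda_{k+1})}.
\]
Then $\psi_i(\lambda_i)=1$, and $|\psi_i|\lesssim\delta^{10}$ on
$[-\lambda_{k+1},\lambda_{k+1}]$. This interval contains $[-\theta,\theta]$.

\medskip\noindent\emph{Proof of Property 1.}
Take $p=\psi_i\beta_i$. In the eigenbasis of $M$, the first $k+1$ coordinates of $y(p)$ agree
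with those of $u_i$, and the others are $\lesssim\delta^{10}$ in size. So $y(p)\approx u_i$.
Lemma \ref{reach} applies with $\mu\lesssim1$ and gives $QQ^Tu_i\approx u_i$.

\medskip\noindent\emph{Proof of Property 2.}
For a unit vector $a\in\R^b$, take
\[
p(x)=f(x)\Big(a-\sum_{i\le m}\psi_i(x)\,(\pi_i^Ta)\,\beta_i\Big),
\]
which has degree at most $N$. The $j$th coordinate of $y(p)$ is $0$ for $j\le m$ and is
$f(\lambda_j)\pi_j^Ta$ for $m<j\le k+1$. For $j>k+1$ it differs from $f(\lambda_j)\pi_j^Ta$ by
$\lesssim\delta^{10}\mu$. Hence
$\norm{y(p)-f(M)(I-U_mU_m^T)\Pi a}\lesssim\delta^{10}\mu$. Both $\norm{y(p)}$ and
$\max_{|x|\le\theta}\norm{p(x)}$ are $\lesssim\mu$, so Lemma \ref{reach} gives the bound.

\medskip\noindent\emph{Proof of Property 3.}
Since $\norm Q\le1$ and $M\succeq0$, \eqref{reduced} implies
\begin{equation}\label{interlace}
\lambda_i(\hat M)\le\lambda_i+\delta^{10}\qquad\text{for all }i\le k+1.
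\end{equation}
This gives the upper bound, because $\delta^{10}\le(g-1)\lambda_{k+1}$.

For the lower bound, let $\alpha=\lambda_{k+1}/g$, and for $i\le k+1$ let
$p_i(x)=\beta_i\,\phi_{200T}(x/\alpha)/\phi_{200T}(\lambda_i/\alpha)$. Then $\norm{p_i(x)}\le8$
for $|x|\le\lambda_{k+1}$, and $\norm{p_i(x)}\lesssim\delta^{10}$ for $|x|\le\alpha$. The matrix
$S=[y(p_1),\dots,y(p_{k+1})]$ satisfies $U_{k+1}^TS=I$ and $\norm S\lesssim1$, and
Lemma \ref{reach} gives $QQ^TS\approx S$.

Let $y=Sa$ be any unit vector in the span of $S$. Then $\norm a=\norm{U_{k+1}^Ty}\le1$. So
$QQ^Ty\approx y$, and the component of $y$ on eigenvalues below $\alpha$ has norm
$\lesssim\delta^{10}$. The vector $z=Q^Ty$ therefore has $\norm z\le1$ and
\[
z^T\hat Mz\ge y^TMy-\Delta^{O(1)}\delta^{10}\ge\alpha-\Delta^{O(1)}\delta^{10}\ge\alpha/g.
\]
In particular $Q^T$ is injective on the $(k+1)$-dimensional span of $S$. The min-max principle
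gives $\lambda_{k+1}(\hat M)\ge\alpha/g$.
\end{proof}

\subsection{Doubling the Model}

The choice of $\tau'$ in step 4 is always possible. The allowed interval has length at least
$(4k+4)\gamma$ and starts at least $\gamma$ above $\hat\lambda$. At most $k$ eigenvalues of
$\hat M$ exceed $\hat\lambda$, and each rules out a length of $2\gamma$. Property 3 and the
inequality $\cosh a\cosh a'\le\cosh(a+a')$ for $a,a'\ge0$ give
\begin{equation}\label{bracket}
g\theta'\le\lambda_{k+1}\le\tau'/g,\qquad\tau'\le g^7\theta'\le\theta'\cosh(\eta/2),\qquad
1/\theta',\,1/\gamma\lesssim1.
\end{equation}
Let $P'$ project onto the eigenvectors of $M$ with eigenvalue above $\tau'$, and let
$V_t=\phi_t(M/\theta')(I-P')\Pi$.

\begin{lemma}[Doubling]\label{double}
The matrices of step 5 have the following properties.
\begin{enumerate}
\item $P'$ has the same rank $m$ as $\hat P$. With $\hat U=Q^TU_m$, we have
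$\hat P\approx\hat U\hat U^T$, $Q\hat U\approx U_m$, and $\lambda_i(\hat M)\approx\lambda_i$
for $i\le m$.
\item For $t\le2T$, $\norm{\hat V_t-Q^TV_t}\lesssim\delta^8$ and
$\norm{Q\hat V_t-V_t}\lesssim\delta^8$.
\item The model of length $2T$ formed in step 6 is valid.
\end{enumerate}
\end{lemma}
\begin{proof}
For the moment let $m$ denote $\rank P'$. By \eqref{bracket}, Lemma \ref{approx} applies with
this $m$.

\medskip\noindent\emph{Proof of Property 1.}
Lemma \ref{approx} gives $Q\hat U\approx U_m$. Hence
\begin{equation}\label{ritz}
\hat U^T\hat U\approx I,\qquad
\hat M\hat U\approx Q^TMU_m=\hat U\operatorname{diag}(\lambda_1,\dots,\lambda_m).
\end{equation}
On the range of $I-\hat P$, the eigenvalues of $\hat M$ are at most $\tau'-\gamma$, while
$\lambda_i>\tau'$ for $i\le m$. So the columns $\hat u_i$ of $\hat U$ satisfy
$\norm{(I-\hat P)\hat u_i}\le\norm{(\hat M-\lambda_iI)\hat u_i}/\gamma$. Thus
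$\hat P\hat U\approx\hat U$, and $\rank\hat P\ge m$.

Conversely, \eqref{interlace} gives $\lambda_{m+1}(\hat M)<\tau'+\gamma$. By the choice of
$\tau'$, this eigenvalue lies below $\tau'$, so $\rank\hat P=m$. The polar factor of
$\hat P\hat U$ is then an orthonormal basis for the range of $\hat P$, and fact (a) gives
$\hat P\approx\hat U\hat U^T$. Applying the min-max principle to the first $i$ columns of
$\hat U$ and using \eqref{ritz} gives $\lambda_i(\hat M)\ge\lambda_i-\Delta^{O(1)}\delta^{10}$.
The matching upper bound is \eqref{interlace}.

\medskip\noindent\emph{Proof of Property 2.}
For $t\le2T$ and $|x|\le\tau'$, \eqref{bracket} and Lemma \ref{cheb} give
\begin{equation}\label{growth}
|\phi_t(x/\theta')|\le(2T+1)e^{\eta T}\lesssim1/\delta.
\end{equation}
So $\norm{V_t}\lesssim1/\delta$, and Lemma \ref{approx} gives
$\norm{V_t-QQ^TV_t}\lesssim\delta^9$. It follows that
\[
\norm{\hat MQ^TV_t-Q^TMV_t}\lesssim\delta^9,\qquad\norm{\hat PQ^TV_t}\lesssim\delta^9.
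\]
The first bound uses \eqref{reduced}. The second uses $\hat PQ^T\approx\hat UU_m^T$ and
$U_m^TV_t=0$.

Let $E_t=(I-\hat P)Q^TV_t-\hat V_t$, and set $E_{-1}=E_{-2}=0$. Then
$E_0\approx-(I-\hat P)\hat UU_m^T\Pi\approx0$. Subtracting the Chebyshev recurrences for $V_t$
and $\hat V_t$ gives
\[
E_t=2(\hat M/\theta')E_{t-1}-E_{t-2}+R_t,\qquad\norm{R_t}\lesssim\delta^9\qquad(0\le t\le2T),
\]
where the columns of each $R_t$ lie in the range of $I-\hat P$. On that range, the spectrum of
$\hat M$ lies in $[-\delta^{10},\tau']\subset[-\tau',\tau']$. Part 3 of Lemma \ref{cheb} and
\eqref{growth} now give $\norm{E_t}\lesssim\delta^8$. Adding back $\hat PQ^TV_t$ proves the
first bound. Multiplying by $Q$ and using $\norm{V_t-QQ^TV_t}\lesssim\delta^9$ proves the second.

\medskip\noindent\emph{Proof of Property 3.}
The inequalities in Definition \ref{model} hold for $\theta'$, $\tau'$ and $\eta/2$ by
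\eqref{bracket}. By Property 2 and \eqref{reduced},
$\norm{\hat\Pi^T\hat V_t-\Pi^TV_t}\lesssim\delta^8$. By Property 1,
$\hat\Pi^T\hat P\hat\Pi\approx\Pi^TP'\Pi$. The left side has rank at most $m$, and the right
side has exactly $m$ nonzero eigenvalues, all at least $1/64$. So both have rank $m$, and by
fact (b) their pseudoinverses differ by $\lesssim\delta^{10}$.

It remains to account for rounding. We evaluate $\phi_t$ only at eigenvalues of $\hat M/\theta'$
below $\tau'/\theta'$, where its recurrence amplifies errors by $\lesssim1/\delta^2$ by
\eqref{growth}. We form the pseudoinverse by inverting the top $m$ eigenvalues. Both
computations have negligible error. All errors in the new model are therefore below $\delta$.
\end{proof}

By induction, every phase starts with a valid model. Validity is the only property carried from
one phase to the next, so the factors hidden by $\lesssim$ do not compound.

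\subsection{Error Bounds for Feedback Krylov Iteration}

Now consider the last phase. There $\eta/2=L/(2T)\le\sqrt\eps/2$, so \eqref{bracket} gives
\begin{equation}\label{narrow}
\theta'<\lambda_{k+1}<\tau'\le(1+\eps/4)\theta'.
\end{equation}
Let $\mathcal B$ be the span of the eigenvectors of $M$ with eigenvalue in $(\theta',\tau']$. We
show that the output contains everything above this narrow band and nothing below it. A
statement of the second kind is also central to the analysis of LazySVD \cite{AL16}.

\begin{lemma}[Structure of the Output]\label{structure}
There is a matrix $Z=[Z_1,Z_2]$ with orthonormal columns and $\norm{\tilde Z-Z}\le\Delta^{-10}$
such that $Z_1$ spans the range of $P'$, the columns of $Z_2$ lie in $\mathcal B$, and
$|z_i^TMz_i-\lambda_i|\le\Delta^{-10}$ for $i\le m$.
\end{lemma}
\begin{proof}
Write $V=V_{2T}$. Let $\hat V$ be the matrix, negligibly far from $\hat V_{2T}$, whose exact
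singular vectors are approximated in step 7. It also satisfies Property 2 of
Lemma \ref{double}. Let $\hat Z_1$ and $\hat Z_2$ denote the exact vectors for $\hat M$ and
$\hat V$. By Lemmas \ref{stable} and \ref{gram}, $\tilde Z$ differs negligibly from
$Q[\hat Z_1,\hat Z_2]$.

For the first block, put $O=\hat U^T\hat Z_1\in\R^{m\times m}$. Property 1 of Lemma \ref{double}
gives $O^TO\approx I$ and $Q\hat Z_1=Q\hat P\hat Z_1\approx U_mO$. Let $Z_1$ be the polar factor
of $U_mO$. Then $Z_1\approx Q\hat Z_1$, and
$z_i^TMz_i\approx\hat z_i^T\hat M\hat z_i=\lambda_i(\hat M)\approx\lambda_i$ for $i\le m$.

For the second block, assume $m<k$. For $m<j\le k$ we have
$u_j^TV=\phi_{2T}(\lambda_j/\theta')\pi_j^T$, and
$\phi_{2T}(\lambda_j/\theta')\ge\phi_{2T}(g)\ge\delta^{-1/10}$. Lemma \ref{sketch} thus gives
$\sigma_{k-m}(V)\ge\delta^{-1/10}/8$, and so
\[
\sigma_{k-m}(\hat V)\ge\sigma_{k-m}(Q\hat V)\ge\delta^{-1/10}/9.
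\]
Hence $\hat Z_2=\hat VR$ for some $R$ with $\norm R\le9\delta^{1/10}$, and
$\norm{Q\hat Z_2-VR}\lesssim\delta^8$. The matrix
\[
V^TV-\hat V^T\hat V=V^T(V-Q\hat V)+(Q^TV-\hat V)^T\hat V
\]
has norm $\lesssim\delta^7$, so $\norm{(VR)^TVR-I}\lesssim\delta^7$. We have $P'VR=0$, and the
component of $VR$ on eigenvalues at most $\theta'$ has norm at most
$(2T+1)\norm\Pi\norm R\lesssim\delta^{1/10}$. Let $Z_2$ be the polar factor of the projection of
$VR$ onto $\mathcal B$. Then $\norm{Q\hat Z_2-Z_2}\lesssim\delta^{1/10}$, and $Z_2$ is
orthogonal to $Z_1$. The lemma follows for large $T_0$.
\end{proof}

\begin{theorem}[Low-Rank Approximation and PCA]\label{accuracy}
The matrix $Z$ of Lemma \ref{structure} satisfies \eqref{vec} and \eqref{all} with $\eps/4$ in
place of $\eps$. The output $\tilde Z$ satisfies \eqref{frob}, \eqref{spec} and \eqref{vec}.
\end{theorem}
\begin{proof}
For $i\le m$, the per vector error is at most $\Delta^{-10}\le\eps\lambda_{k+1}/4$. For
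$m<i\le k$, both $\lambda_i$ and $z_i^TMz_i$ lie in $(\theta',\tau']$. By \eqref{narrow}, this
interval has length at most $\eps\lambda_{k+1}/4$. This proves \eqref{vec}.

The squared singular values of $A-ZZ^TA$ are the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of
$(I-ZZ^T)M(I-ZZ^T)$. Let $\ell=m+\dim\mathcal B$, and note that $\ell>k$. By
Lemma \ref{structure}, this matrix is block diagonal with three blocks. It vanishes on the range
of $P'$. On $\mathcal B$ it has norm at most $\tau'$ and rank at most $\ell-k$. On the span of
$u_{\ell+1},\dots,u_n$ it equals $M$. For $i\le\ell-k$ we therefore have
\[
\mu_i\le\tau'\le(1+\eps/4)\theta'\le(1+\eps/4)\lambda_{k+i}.
\]
For $i>\ell-k$, Weyl's inequality bounds $\mu_i$ by eigenvalue number $i-(\ell-k)$ of the third
block. That eigenvalue is $\lambda_{k+i}$, taken to be zero if $k+i>n$. This proves \eqref{all}.

Replacing $Z$ by $\tilde Z$ changes the left side of each of \eqref{frob}--\eqref{vec} by at most
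$3\sqrt d\,\Delta^{-10}\le\eps\sigma_{k+1}^2/2$. Since
$\sigma_{k+1}^2\le\sigma_{k+1}\le\norm{A-A_k}_F$, all three guarantees hold for $\tilde Z$.
\end{proof}

Together with Theorem \ref{runtime}, this proves Theorem \ref{main}.

\section{Improved Convergence With Spectral Decay}\label{decay}

Block Krylov Iteration converges at a rate logarithmic in $1/\eps$ when its block size reaches
past a gap in the spectrum \cite[Section 7]{MM15}. Our time and memory savings extend to this
case.

\begin{theorem}[Gap Dependent Convergence]
Suppose we are given $p\ge k$, $\rho\in(0,1)$ and $\kappa$ with $\sigma_1\le1$,
$\sigma_{p+1}\ge1/\kappa$ and $\sigma_k\ge(1+\rho)\sigma_{p+1}$. Let
$L=\Theta(\log(nd\kappa/(\eps\rho)))$ and $q=2L/\sqrt\rho$. With probability $99/100$, one can
achieve \eqref{frob}--\eqref{vec} using $O(\nnz(A)pq)+\tilde O(p^3q^3)$ operations on $O(L)$-bit
numbers and $O(n+d+p^2q^2)$ numbers of working memory.
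\end{theorem}
\begin{proof}
Run Algorithm \ref{main-alg} with rank $p$, error $\rho$, and $\kappa/\eps$ in place of
$\kappa$, and keep the first $k$ columns. By \eqref{narrow},
$\tau'\le(1+\rho/4)\lambda_{p+1}<\lambda_k$, so $m\ge k$. Let $Z$ consist of the first $k$
columns of the matrix in Lemma \ref{structure}. Each has per vector error at most
$\Delta^{-10}$, so
\[
\sum_{i\ge1}\big(\sigma_i^2(A-ZZ^TA)-\sigma_{k+i}^2\big)
=\sum_{i\le k}(\lambda_i-z_i^TMz_i)\le k\Delta^{-10}\le\eps\sigma_{k+1}^2/4.
\]
Every term on the left is nonnegative by Weyl's inequality, so this bounds the spectral error
as well as the Frobenius error, as observed by Gu \cite{Gu15}. We pass from $Z$ to the computed
columns as in Theorem \ref{accuracy}.
\end{proof}

\appendix
\section{Appendix}\label{app}

\subsection*{A Fast Random Starting Block}

\begin{proof}[Proof of Lemma \ref{sketch}]
Let $r=k+1$. For any fixed $r$-dimensional subspace, each of the following random matrices
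preserves the norm of every vector in it to within a factor of $2$, with probability at least
$299/300$:
\begin{itemize}
\item $S_1$, with $O(r^2)$ rows and one random sign in a random position of each column
\cite{CW13,MeMa13,NN13};
\item $S_2/\sqrt s$, where $S_2$ has $O(r\log r)$ rows and $s=O(\log r)$ random signs in random
positions of each column \cite{Coh16};
\item $S_3/\sqrt b$, where $S_3$ is a dense random sign matrix with $b=O(r)$ rows \cite{CW09}.
\end{itemize}
Draw them independently, with compatible dimensions, and set $\Pi^T=S_3S_2S_1$. Apply the three
statements in turn to the span of $U_{k+1}$ and its images. With probability at least $99/100$,
$\norm{\Pi^Tx}\ge\sqrt{sb}\,\norm x/8\ge\norm x/8$ on that span. The three factors have $n$,
$O(r^2\log r)$ and $O(r^2\log r)$ nonzero entries, all equal to $\pm1$. This gives the stated
costs and the bound on $\norm\Pi$.
\end{proof}

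\subsection*{Chebyshev Polynomials}

\begin{proof}[Proof of Lemma \ref{cheb}]
Induction on $t$ gives $\phi_t((w+w^{-1})/2)=\sum_{j=0}^tw^{t-2j}$. Taking $w=e^a$ gives the
two-sided bound in part 1, and shows that $\phi_t(\cosh a)=\sum_j\cosh((t-2j)a)$ is
nondecreasing in $a\ge0$. Taking $|w|=1$ gives $|\phi_t|\le t+1=\phi_t(1)$ on $[-1,1]$. Since
$|\phi_t(-x)|=|\phi_t(x)|$, part 1 follows.

The $\phi_t$ are orthonormal for the probability measure $\frac2\pi\sqrt{1-x^2}\,dx$ on
$[-1,1]$. So $\sum_t\norm{a_t}^2$ is an average of $\norm{p(\theta x)}^2$ over $[-1,1]$, which
gives part 2. For part 3, both sides satisfy the same recurrence with the same initial values.
\end{proof}

\end{document}
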